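# OPTIMALITY OF THE SECANT METHOD WITH CONSISTENT APPROXIMATIONS: A LOWER BOUND FOR ENTIRE SYSTEMS OF TWO EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the error bounds for the Secant method under Lipschitz and center–Lipschitz conditions can be improved. For sufficiently small initial data, with $\eta\le c$, one scalar recurrence describes the worst-case error, up to an absolute constant in that recurrence. The lower bound applies to every deterministic method that adds one node per step and uses all function values and the consistent approximation at all pairs of nodes. For each method, a single entire system of two equations, with a suitably chosen $C^1$ divided difference, gives the bound at every step. Hence the order $(1+\sqrt5)/2$ cannot be exceeded on this class. The conclusion fails in dimension one, and it fails if the divided difference is required to have a Hölder continuous derivative.

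*Key words and phrases.* Secant method, consistent approximation, center–Lipschitz condition, lower bound, maximal order, Fibonacci sequence.

## 1. Introduction

We ask how fast one can approximate a solution $x^\star$ of

$$F(x)=0, \tag{1.1}$$

where $F$ maps an open convex subset $\mathcal D$ of a real Banach space $\mathcal X$ into a real Banach space $\mathcal Y$. The point of comparison is the Secant method (**SM**)

$$x_{n+1}=x_n-\delta F(x_{n-1},x_n)^{-1}F(x_n)\quad(n\ge0), \tag{1.2}$$

in which $\delta F:\mathcal D\times\mathcal D\to\mathcal L(\mathcal X,\mathcal Y)$ is a consistent approximation of the derivative [9]. Argyros, Cho and Khattri [1] study it under the following hypotheses:

- $(H_1)$ $F$ is Fréchet differentiable, $x_{-1},x_0\in\mathcal D$ and $\|x_0-x_{-1}\|\le c$;
- $(H_2)$ $\mathcal A=\delta F(x_{-1},x_0)$ has a bounded inverse and $\|\mathcal A^{-1}F(x_0)\|\le\eta$;
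- $(H_3)$ for all $x,y,z\in\mathcal D$,
$$\|\mathcal A^{-1}(\delta F(x,y)-F'(z))\|\le\ell\,(\|x-z\|+\|y-z\|),$$
$$\|\mathcal A^{-1}(\delta F(x,y)-F'(x_0))\|\le\ell_0\,(\|x-x_0\|+\|y-x_0\|).$$

Under smallness conditions, they obtain a majorizing sequence whose steps are at most $q^{\theta_n-1}\eta$, where $q<1$ and

$$\theta_0=\theta_1=1,\qquad\theta_{n+1}=\theta_n+\theta_{n-1}.$$

This gives the order $p=(1+\sqrt5)/2$. Other majorizing sequences involving $\ell_0$ appear in [2, 3]. For $\ell_0=\ell$, bounds that the (**SM**) attains are due to Potra [11].

Two questions remain. How much can a small $\ell_0$ reduce the error? And can a method that recycles all earlier data do better than the (**SM**)? There is good reason to expect the latter. For analytic scalar equations, memory raises the order arbitrarily close to $2$ [4]. In Banach spaces, Potra [10] reaches the order $1.839\ldots$ when the divided difference is smooth enough.

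We answer both questions. Throughout, we assume

$$0<\ell_0\le\ell,\qquad 0<\eta\le c,\qquad \ell_0c\le\tfrac14. \tag{1.3}$$

When $\ell_0\le\ell$, the convergence condition [1, (2.3)] implies (1.3) and also $\ell c\le1$. For $a>0$, define $E_n=E_n(a)$ by

$$E_0=\eta,\quad E_1=a\ell_0c\,\eta,\quad E_{n+1}=aE_n\min\{\ell_0\eta,\ \ell E_{n-1}\}\quad(n\ge1). \tag{1.4}$$

If $\ell_0\eta\le1/32$ and $\mathcal D$ contains the closed ball $\overline U(x_0,2\eta)$, a routine majorization bounds the error of the (**SM**) by $2E_n(16)$ (Theorem 2.5).

Our main result, Theorem 2.6, is the converse. Let $\dim\mathcal X\ge2$. For every deterministic method using one new node per step, there is a problem on which its error is at least $E_n(\kappa)$ for all $n\ge1$, where $\kappa>0$ is absolute. The operator $F$ is entire, and $\delta F$ is a symmetric $C^1$ divided difference chosen together with $F$. In particular, if $\ell c\le1$ and $\ell_0\eta$ is below an absolute constant, no such method saves more than one step over the (**SM**) in the worst case.

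Earlier optimality theorems concern other settings. Rissanen [12] treats scalar iterations that remember only the last two points. Brent, Winograd and Wolfe [4] allow unlimited memory for scalar equations, where the barrier is $2$. Woźniakowski [14] treats stationary iterations in several variables with the earlier points in arbitrary position, whereas our methods choose their points. The recent results [5, 6] concern methods without memory.

We use the resisting oracle of [8] and the familiar device of summing perturbations that a method cannot detect [4, 13]. The new ingredient is Lemma 2.2. A line in the plane can pass through two nodes. If $e_k$ denotes the $k$-th error, a product of affine functions vanishing at all nodes can therefore have size about $e_ne_{n-2}e_{n-4}\cdots$ at the solution. For Fibonacci errors, this is $e_ne_{n-1}$, the size of the next Secant error. The lemma retains this size while also hiding the perturbation from $\delta F$, however the nodes cluster.

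## 2. Semilocal error analysis and optimality of the (SM)

We write $|\cdot|$ for the Euclidean norm and $C$ for absolute constants that may change from line to line. A map on $\mathbb R^2$ is *entire* if it extends holomorphically to $\mathbb C^2$. We begin with the scalar sequences.

**Lemma 2.1.** (1) *For $a>0$ and $n\ge1$,*

$$a\ell E_n(a)\le(a\ell c)^{\theta_{n-1}}(a\ell_0\eta)^{\theta_n}, \tag{2.1}$$

*with equality if $a\ell c\le1$. If $a\le1$, then $E_n(a)\ge q^{\theta_n}$ for some $q>0$ and all $n$.*

(2) *Let $0<\omega\le1/7$. Put $r_{-1}=c/4$, $r_0=\eta/4$, $\mu=\ell_0r_0$, $r_1=\omega\ell_0r_{-1}r_0$ and*

$$r_{n+1}=\begin{cases}\omega\mu\,r_n,&1\le n\le N,\\ \omega^{(n-N)^2}\ell\,r_nr_{n-1},&n>N,\end{cases} \tag{2.2}$$

*where $N\ge1$ is the first index with $\ell r_N<\mu$. Then $\ell r_{N-1}\ge\mu$, and*

$$r_{n+1}\le r_n/7\quad(n\ge0),\qquad r_n\ge2E_n(\omega^{14}/16)\quad(n\ge1). \tag{2.3}$$

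*Proof.* (1) The numbers $B_n=a\ell E_n$ satisfy $B_1=(a\ell c)(a\ell_0\eta)$, $B_2=(a\ell_0\eta)B_1$ and $B_{n+1}\le B_nB_{n-1}$ for $n\ge2$. Equality holds in the last relation when $\ell E_{n-1}\le\ell_0\eta$. If $a\ell c\le1$, this is true for all $n\ge2$, because $\{E_n\}$ is non-increasing. If $a\le1$, it is true for large $n$, because $E_n\to0$. Both assertions follow.

(2) The inequality $\ell r_{N-1}\ge\mu$ follows from the choice of $N$ and from $\ell\ge\ell_0$. The first part of (2.3) follows by induction, since $\ell_0r_{-1}\le1$ and $\ell r_N<\mu\le1$.

Define $\beta_n$ by $r_n=\omega^{-\beta_n}E_n(\omega^{14}/16)$. Comparing (1.4) with (2.2) gives $13=\beta_1\le\dots\le\beta_{N+1}$ and

$$\beta_{N+j+1}\ge\beta_{N+j}+\beta_{N+j-1}-j^2\quad(j\ge1).$$

By induction, $\beta_{N+j}\ge j^2+4j+8$ for $j\ge0$. Thus $\beta_n\ge8$ for all $n\ge1$. □

Call a real affine function $L$ on $\mathbb R^2$ *normalized* if $|L(0)|\le1$ and $|\nabla L|\le1$. Constants are allowed. A line at distance $t>0$ from the origin is the zero set of a normalized $L$ with $L(0)=\min\{1,t\}$.

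**Lemma 2.2.** *Let $m\ge0$, and let $b_1,\dots,b_m\in\mathbb R^2$, with repetitions allowed. Let*

$$1=s_{-1}=s_0=s_1\ge s_2\ge\dots\ge s_m>0,\qquad s_{i+1}\le s_is_{i-1}.$$

*Assume that $|b_1|\ge1$ and that, for $2\le i\le m$, some line through $b_{i-1}$ and $b_i$ has distance at least $s_i$ from the origin. Then there is a product $P$ of $m$ normalized affine functions such that*

$$P(0)\ge2^{-m^2}s_ms_{m-1}, \tag{2.4}$$

$$|\nabla P(b_i)|\le3m(1+|b_i|)^m\,|b_i-b_j|\quad(i\ne j), \tag{2.5}$$

*and $P$ vanishes to order at least $\nu$ at each point listed $\nu$ times.*

*Proof.* We construct $P$ by induction on $m$. We also assign to each index $i$ a factor vanishing at $b_i$, in such a way that indices sharing a factor correspond to distinct points and satisfy (2.5).

Such an assignment gives the stated orders of vanishing. It also gives (2.5) when $i$ and $j$ have different factors. Indeed, $\nabla P(b_i)$ is the gradient of the factor of $i$ multiplied by the values of the other factors at $b_i$. The factor of $j$ contributes at most $|b_i-b_j|$, and each remaining one at most $1+|b_i|$.

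For $m=0$, take $P=1$. Let $m\ge1$, and note that $|b_i|\ge s_i$ for all $i$. Let $k\le m$ be the largest index such that $k=1$ or

$$|b_k-b_{k-1}|\ge\tfrac12|b_{k-1}|. \tag{2.6}$$

For $k<j\le m$, we have $|b_j|\ge|b_{j-1}|/2$, and hence $|b_j|\ge2^{k-j}s_k$. Using the line through $b_j$ perpendicular to $b_j$, assign to $j$ a normalized $L_j$ with

$$L_j(b_j)=0,\qquad L_j(0)\ge2^{k-j}s_k.$$

If $k=1$, choose $L_1$ in the same way. Then $P=L_1\cdots L_m$ has all the required properties.

Suppose $k\ge2$. Assign to both $k-1$ and $k$ a normalized $L_k$ that vanishes at $b_{k-1}$ and $b_k$ and has $L_k(0)\ge s_k$. Let $P_*$ be the product already constructed for $b_1,\dots,b_{k-2}$. Since $s_{k-1}\le s_{k-2}s_{k-3}$, there is $\lambda\in(0,1]$ such that $R=\lambda P_*$ satisfies

$$R(0)=2^{-(k-2)^2}s_{k-1}.$$

Put $P=R\,L_k\cdots L_m$. Counting $\lambda$, this product has $m$ factors. For $j\ge k$ we have $s_{j+1}s_j\le s_k\,s_js_{j-1}$. Therefore

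$$P(0)\ge2^{-(k-2)^2-(m-k)^2}s_{k-1}s_k^{m-k+1}\ge2^{-m^2}s_ms_{m-1}.$$

For indices sharing a factor of $P_*$, (2.5) follows from the induction hypothesis. It remains to consider the pair $k-1,k$. Put $d=|b_k-b_{k-1}|$, and let $b$ be either point. By (2.6), $0<s_{k-1}\le2d$ and $|b|\le3d$. The mean value theorem gives

$$|R(b)|\le2d+3d(k-1)(1+|b|)^{k-2}.$$

Consequently, $|\nabla P(b)|\le|R(b)|(1+|b|)^{m-k}\le3m(1+|b|)^md$. □

Next, we localize $P$ and provide it with a divided difference that vanishes at all pairs of nodes.

**Lemma 2.3.** *Assume the hypotheses of Lemma 2.2, and let $\epsilon>0$. Add to the list $b_1,\dots,b_m$ finitely many points $b'_j$ with $|b'_j|\ge1$ and $\sum_j|b'_j|^{-1}\le2$. Put*

$$M=\frac{C_0^{(m+1)^2}}{s_ms_{m-1}},$$

*where $C_0\ge1$ is a suitable absolute constant. Then there are an entire $g:\mathbb R^2\to\mathbb R$ with $g(0)=1$ and a symmetric $C^\infty$ map $\delta g:\mathbb R^2\times\mathbb R^2\to\mathbb R^2$ with the following properties.*

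(i) *Both $|\nabla g(u)|$ and $\|\nabla^2g(u)\|$ are at most $M(1+|u|)^{-2}$. If $m\ge1$, then $|g(\zeta)|\le Me^{2|\zeta|^2}$ on $\mathbb C^2$. If $m=0$, then $|\nabla g(u)|\le\epsilon$ for $|u|\le1/2$.*

(ii) *The function $g$ vanishes to order at least $\nu$ at each point listed $\nu$ times, and $\nabla g(b'_j)=0$. Moreover, $\delta g(u,v)=0$ whenever $u$ and $v$ occupy different positions in the list.*

(iii) *For all $u,v,u',v'\in\mathbb R^2$,*

$$\delta g(u,u)=\nabla g(u),\qquad\langle\delta g(u,v),u-v\rangle=g(u)-g(v),$$

$$|\delta g(u,v)|\le\int_0^1|\nabla g(v+t(u-v))|\,dt,$$

$$|\delta g(u,v)-\delta g(u',v')|\le M(|u-u'|+|v-v'|).$$

*Proof.* Put

$$Q(u)=\prod_j\Big(1-\frac{\langle u,b'_j\rangle^2}{|b'_j|^4}\Big)^2,\qquad M_1=\frac{2^{m^2}e^{(m+4)^2/2}}{s_ms_{m-1}}.$$

Since $\log(1+t^2)\le t$ for $t\ge0$, we have $|Q(\zeta)|\le e^{4|\zeta|}$ on $\mathbb C^2$. Also $|P(\zeta)|\le e^{m|\zeta|}$.

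If $m\ge1$, take $g(u)=e^{-|u|^2}P(u)Q(u)/P(0)$. By (2.4) and the inequality $(m+4)t\le t^2/2+(m+4)^2/2$, its holomorphic extension satisfies

$$|g(u+iv)|\le M_1\exp\big(-\tfrac12|u|^2+\tfrac32|v|^2\big).$$

Cauchy's estimates on unit polydiscs give (i) with $CM_1$ in place of $M$. From (2.5), we also obtain

$$|\nabla g(b_i)|\le3mM_1|b_i-b_j|\quad(i\ne j). \tag{2.7}$$

If $m=0$, fix a smooth $\chi$ with compact support in $|u|<1$ and $\chi=1$ for $|u|\le1/2$. Note that $Q>0$ for $|u|<1$. Let $\varphi_t$ be the convolution of $\chi/Q$ with the heat kernel at time $t$. Then $g=Q\varphi_t/\varphi_t(0)$ is entire and tends to $\chi$ in the Schwartz space as $t\to0$. For small $t$, we again obtain (i) with $CM_1$.

In both cases $g$ has the zeros required in (ii). To construct $\delta g$, put

$$J(u,v)=\int_0^1\nabla g(v+t(u-v))\,dt.$$

Let $u,v$ occupy different positions in the list. Then $g(u)=g(v)=0$. Either (2.7) applies, or $\nabla g$ vanishes at one of the two points. The bound on $\nabla^2g$ therefore yields

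$$J(u,v)\perp u-v,\qquad|J(u,v)|\le K|u-v|,\qquad K=C(m+1)M_1. \tag{2.8}$$

Fix a smooth $\psi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Let $\Pi_s$ be the orthogonal projection onto $s^\perp$. Define $T(w,0)=0$ and

$$T(w,s)=\psi(|w|^2/|s|^2)\,\big(1-\psi(2|s|^2)\big)\,\Pi_sw\quad(s\ne0).$$

The map $T$ is smooth and even in $s$. It vanishes unless $|s|^2\ge1/2$ and $|w|^2\le2|s|^2$, and it is homogeneous of degree one in the region $|s|\ge1$. Hence its derivative is bounded.

Choose $\sigma>0$ such that $\sigma\le K|u-v|$ for all distinct points $u,v$ of the list, and set

$$\delta g(u,v)=J(u,v)-\sigma\,T\Big(\frac{J(u,v)}\sigma,\frac{K(u-v)}\sigma\Big).$$

The subtracted term vanishes on the diagonal. Elsewhere it is $\Pi_{u-v}J(u,v)$ multiplied by a number in $[0,1]$. This proves the first three relations in (iii). The Lipschitz constant of $\delta g$ is at most $C(m+1)M_1$, independently of $\sigma$.

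At distinct points of the list, (2.8) shows that the subtracted term equals $J$, so $\delta g=0$. At a repeated point, $\delta g=\nabla g=0$. Finally, $C(m+1)M_1\le M$ if $C_0$ is large enough. □

We now specify the problems and the methods.

**Definition 2.4.** The class $\mathcal C=\mathcal C(\ell_0,\ell,\eta,c)$ consists of the problems $(F,\delta F,x_{-1},x_0)$ that satisfy $(H_1)$–$(H_3)$ and $\overline U(x_0,2\eta)\subseteq\mathcal D$.

An *admissible method* is any deterministic rule that, for each $n\ge0$, selects a node $x_{n+1}\in\mathcal D$ and an approximation $y_{n+1}\in\mathcal X$ from the following data:

- $(\mathcal I_1)$ the constants of the class, the nodes $x_{-1},\dots,x_n$ and the values of $F$ at these nodes;
- $(\mathcal I_2)$ the operators $\delta F(x_j,x_k)$ for all $-1\le j,k\le n$ with $j\ne k$;
- $(\mathcal I_3)$ the derivatives $F',\dots,F^{(\nu-1)}$, where they exist, at each point occurring $\nu$ times among the nodes.

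No continuity, stationarity or bound on memory is assumed. We regard the rule as defined for all data, extending it arbitrarily if necessary. The (**SM**) is admissible, with $y_n=x_n$.

**Theorem 2.5.** *Assume* (1.3) *and $\ell_0\eta\le1/32$. For every problem in $\mathcal C$, the* (**SM**) *is well defined and converges to a solution $x^\star\in\overline U(x_0,2\eta)$, and*

$$\|x_n-x^\star\|\le2E_n(16)\quad(n\ge0).$$

*Proof.* Put $d_n=\|x_{n+1}-x_n\|$ and $\mathcal A_n=\delta F(x_{n-1},x_n)$, so that $d_0\le\eta$. Suppose that $x_0,\dots,x_{n+1}$ are defined and that $d_k\le d_{k-1}/2$ for $1\le k\le n$. These points lie in $\overline U(x_0,2\eta)$. Thus

$$\|I-\mathcal A^{-1}\mathcal A_{n+1}\|\le\ell_0(c+4\eta)\le\tfrac38,$$

and the Banach lemma gives $\|\mathcal A_{n+1}^{-1}\mathcal A\|\le8/5$. By (1.2),

$$d_{n+1}\le\tfrac85\,d_n\int_0^1\big\|\mathcal A^{-1}\big(F'(x_n+t(x_{n+1}-x_n))-\mathcal A_n\big)\big\|\,dt.$$

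The first condition in $(H_3)$ bounds the integral by $\ell(d_{n-1}+d_n)$. It also implies $F'(z)=\delta F(z,z)$. The second condition then bounds the integral by $\ell_0(c+\eta)$ if $n=0$, and by $8\ell_0\eta$ if $n\ge1$. Hence

$$d_1\le\tfrac85\ell_0(c+\eta)d_0,\qquad d_{n+1}\le\tfrac{64}5\,d_n\min\{\ell_0\eta,\ell d_{n-1}\}\quad(n\ge1).$$

In either case $d_{n+1}\le d_n/2$, which completes the induction. The same inequalities give $d_n\le E_n(16)$. The sequence converges, and $\|x_n-x^\star\|\le2d_n$. Finally, $F(x^\star)=0$ because $\|\mathcal A^{-1}F(x_n)\|\le\frac{11}8d_n$. □

The matching lower bound is our main result.

**Theorem 2.6.** *There is an absolute constant $\kappa\in(0,1)$ with the following property. Assume* (1.3) *and $\dim\mathcal X\ge2$. For every admissible method, there is a problem in $\mathcal C$ with $\mathcal D=\mathcal Y=\mathcal X$ and $\mathcal A=I$ that has exactly one solution $x^\star$ and satisfies*

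$$\|y_n-x^\star\|\ge E_n(\kappa)\quad\text{for all }n\ge1. \tag{2.9}$$

*Here $F(x)=x-\iota G(\pi x)$, where $\iota:\mathbb R^2\to\mathcal X$ and $\pi:\mathcal X\to\mathbb R^2$ are bounded linear maps and $G:\mathbb R^2\to\mathbb R^2$ is entire. The map $\delta F$ is symmetric and of class $C^1$, and*

$$\delta F(x,y)(x-y)=F(x)-F(y), \tag{2.10}$$

$$\|\delta F(x,y)-\delta F(u,v)\|\le\ell\,(\|x-u\|+\|y-v\|). \tag{2.11}$$

*Proof.* By Auerbach's lemma and the Hahn–Banach theorem, we can choose $\iota$ and $\pi$ with $\pi\iota=I$ and $\|\iota\|,\|\pi\|\le\sqrt2$. With planar maps $G$ and $\delta G$ we associate

$$F(x)=x-\iota G(\pi x),\qquad\delta F(x,y)=I-\iota\,\delta G(\pi x,\pi y)\,\pi. \tag{2.12}$$

Take $r_n$, $\mu$ and $N$ from Lemma 2.1. The number $\omega\le1/7$ will be a sufficiently small absolute constant, and the constants $C$ below do not depend on it. Write $\xi_j=\pi x_j$.

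*Step 1. Moving the solution.* Put $x_0=0$, $x_{-1}=\iota(2r_{-1},0)$ and $z_0=(0,2r_0)$. Let $\Lambda_{-1}$ be the vertical line through $\xi_{-1}$, and let $\Lambda_0$ be the horizontal axis. Start with $G_0\equiv z_0$ and $\delta G_0=0$.

Suppose that $G_n$, $\delta G_n$ and $z_n$ have been constructed, with

$$G_n(z_n)=z_n,\qquad\sup\|G_n'\|\le\tfrac12, \tag{2.13}$$

and that the method generates $x_{-1},\dots,x_n$ on the associated problem. Let $x_{n+1}$ and $y_{n+1}$ be its next choices.

Take a line $\Lambda_{n+1}$ through $\xi_n$ and $\xi_{n+1}$. Let $e$ be a unit normal pointing into a closed half-plane that is bounded by this line and contains $z_n$. Both $z_n+2r_{n+1}e$ and $z_n+6r_{n+1}e$ have distance at least $2r_{n+1}$ from $\Lambda_{n+1}$. At least one of them has distance at least $2r_{n+1}$ from $\pi y_{n+1}$. Call it $z_{n+1}$.

By (2.3), $6\sum_{i>j}r_i\le r_j$ for $j\ge0$. Also $r_0\le r_{-1}$. Thus, for every constructed $z_k$ with $k\ge j$,

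$$\begin{aligned}|z_k-z_j|&\le r_j&&(j\ge0),\\ \operatorname{dist}(z_k,\Lambda_j)&\ge r_j&&(j\ge-1),\\ |z_k-\pi y_j|&\ge r_j&&(j\ge1).\end{aligned} \tag{2.14}$$

*Step 2. An undetectable perturbation.* Choose a scale $\rho_n$ and an integer $m$ as follows:

$$(\rho_n,m)=\begin{cases}(r_{n-1},\,2),&n\in\{0,1,N\},\\(r_n,\,0),&2\le n<N,\\(r_N,\,n-N+1),&n>N.\end{cases}$$

Consider the points $(\xi_j-z_{n+1})/\rho_n$ for $-1\le j\le n$. Let the last $m$ of them be $b_1,\dots,b_m$, with $s_i=r_{n-m+i}/\rho_n$ for $1\le i\le m$. Let the others be the points $b'_j$.

The distance hypotheses of Lemmas 2.2 and 2.3 follow from (2.14), since $\xi_j\in\Lambda_j$. The bound $\sum|b'_j|^{-1}\le2$ follows from (2.3) and $r_{-1}\ge r_0$. The condition $s_{i+1}\le s_is_{i-1}$ is immediate if $m\le2$. Otherwise it follows from (2.2) and $\ell r_N\le1$.

Apply Lemma 2.3 with $\epsilon=1/N$. Put $f_n=z_{n+1}-G_n(z_{n+1})$, so that $|f_n|\le9r_{n+1}$ by (2.13). Define

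$$H_n(z)=f_n\,g\Big(\frac{z-z_{n+1}}{\rho_n}\Big),\qquad\delta H_n(z,z')=\frac{f_n}{\rho_n}\,\delta g\Big(\frac{z-z_{n+1}}{\rho_n},\frac{z'-z_{n+1}}{\rho_n}\Big)^{T}.$$

Set $G_{n+1}=G_n+H_n$ and $\delta G_{n+1}=\delta G_n+\delta H_n$. Then $G_{n+1}(z_{n+1})=z_{n+1}$. By Lemma 2.3(ii), the data $(\mathcal I_1)$–$(\mathcal I_3)$ for $x_{-1},\dots,x_n$ are unchanged. The method therefore makes the same choices up to and including $x_{n+1}$ and $y_{n+1}$.

*Step 3. The size of the derivative.* We must recover the inequality in (2.13). In Steps 3 and 4, sums run over the perturbations constructed so far.

Let $\Gamma_n=9r_{n+1}M/\rho_n$, with the value of $M$ used for $H_n$, and put $\tau_n=|z-z_{n+1}|/\rho_n$. By Lemma 2.3, $\delta H_n$ has Lipschitz constant at most $\Gamma_n/\rho_n$, and

$$\|H_n'(z)\|\le\frac{\Gamma_n}{(1+\tau_n)^2},\qquad\|H_n''(z)\|\le\frac{\Gamma_n}{\rho_n(1+\tau_n)^2}. \tag{2.15}$$

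For $n\le N$, we have $\Gamma_n\le Cr_{n+1}/r_n$. For $n>N$, we have $\Gamma_n=9C_0^{(n-N+2)^2}\omega^{(n-N)^2}\ell r_N$. Hence, for small $\omega$,

$$\Gamma_0\le C\omega\ell_0r_{-1},\qquad\Gamma_n\le C\omega\mu\ \ (1\le n\le N),\qquad\sum_{n>N}\Gamma_n\le C\omega\ell r_N\le C\omega\mu. \tag{2.16}$$

Fix $z$, and consider the indices $2\le n<N$. Those with $\tau_n\le1/2$ satisfy $\|H_n'(z)\|\le\Gamma_n/N$. If $j$ is the first of these indices with $\tau_j>1/2$, then, for $j\le n<N$,

$$|z-z_{n+1}|\ge r_j/2-r_{j+1}\ge r_j/3,\qquad\text{so}\qquad\tau_n\ge7^{n-j}/3.$$

For those terms, (2.15) gives a geometric series. Together with (2.16), this yields

$$\sum_{n\ge1}\|H_n'(z)\|\le C\omega\mu\quad(z\in\mathbb R^2). \tag{2.17}$$

Since also $\Gamma_0\le C\omega$, (2.13) persists when $\omega$ is small. The construction therefore continues for all $n$.

*Step 4. The two Lipschitz constants.* From (2.3), (2.16) and $\mu\le\ell r_{N-1}$, we obtain

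$$\frac{\Gamma_0}{\rho_0}+\frac{\Gamma_1}{\rho_1}\le C\omega\ell_0,\qquad\sum_{n\ge2}\frac{\Gamma_n}{\rho_n}\le C\omega\Big(\frac\mu{r_{N-1}}+\ell\Big)\le C\omega\ell. \tag{2.18}$$

For $n\ge2$, the node $\xi_0=0$ corresponds to one of the points $b'_j$, so $H_n'(0)=0$. If $|z|\le r_0/2$, then $|z-z_{n+1}|\ge r_0/2$ by (2.14). On this disc, (2.15) and (2.16) give

$$\sum_{n\ge2}\|H_n''(z)\|\le\frac4{r_0^2}\sum_{n\ge2}\Gamma_n\rho_n\le\frac{C\omega\mu}{r_0}=C\omega\ell_0.$$

Integrating inside the disc, and using (2.17) outside it, we find

$$\sum_{n\ge2}\|H_n'(z)\|\le C\omega\ell_0|z|\quad(z\in\mathbb R^2).$$

Now use the integral bound of Lemma 2.3(iii) for $n\ge2$, and (2.18) for $n=0,1$. The result is

$$\sum_{n\ge0}\|\delta H_n(z,z')-H_n'(0)\|\le C\omega\ell_0(|z|+|z'|). \tag{2.19}$$

*Step 5. The limit.* For $n>N$ and $\zeta\in\mathbb C^2$,

$$|H_n(\zeta)|\le\Gamma_nr_N\exp\big(2|\zeta-z_{n+1}|^2/r_N^2\big).$$

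Thus $G=z_0+\sum H_n$ converges locally uniformly on $\mathbb C^2$, with all its derivatives, and is entire. By (2.16) and (2.18), the series $\delta G=\sum\delta H_n$ converges uniformly, with its first derivatives.

Define $F$ and $\delta F$ by (2.12). Then $\delta F$ is symmetric and $C^1$, it satisfies (2.10), and $\delta F(x,x)=F'(x)$. Every perturbation preserves the initial data. Hence $\mathcal A=I$ and $\|F(x_0)\|=\|\iota z_0\|\le\eta$. Also $\|x_{-1}\|\le c$.

For small $\omega$, (2.18) gives (2.11), and with it the first condition in $(H_3)$. Likewise, (2.19) gives the second condition. We have imposed finitely many absolute restrictions on $\omega$. Fix such an $\omega$, and put $\kappa=\omega^{14}/16$.

The limit $z^\star=\lim z_n$ is a fixed point of $G$. It is the only one, since $\|G'\|\le1/2$. Therefore $x^\star=\iota z^\star$ is the only zero of $F$.

The perturbations with index at least $n$ preserve the data at $x_{-1},\dots,x_n$. On the limiting problem, the method thus generates exactly the points used in the construction. By (2.14) and (2.3),

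$$\|y_n-x^\star\|\ge\frac{|\pi y_n-z^\star|}{\sqrt2}\ge\frac{r_n}{\sqrt2}\ge E_n(\kappa).\qquad\square$$

In the parameter range of [1], the bounds have a closed form. For $a>0$ and $n\ge1$, put

$$\Phi_n(a)=\ell^{-1}(\ell c)^{\theta_{n-1}}(a\,\ell_0\eta)^{\theta_n}.$$

**Corollary 2.7.** *Assume* (1.3) *and $\dim\mathcal X\ge2$.*

(1) *No admissible method has R-order greater than $p$ on all problems in $\mathcal C$ with entire $F$.*

(2) *Let $\ell c\le1$ and $\ell_0\eta\le1/32$. The worst-case error on $\mathcal C$ after $n$ steps is at most $\Phi_n(256)$ for the* (**SM**)*, and at least $\Phi_n(\kappa^2)$ for every admissible method.*

(3) *Let $\ell c\le1$ and $\ell_0\eta\le2^{-24}\kappa^4$. For all $n\ge1$, the worst-case error of the* (**SM**) *after $n+1$ steps is at most that of any admissible method after $n$ steps.*

*Proof.* Parts (1) and (2) follow from Theorems 2.5 and 2.6, Lemma 2.1(1) and $\theta_{n-1}\le\theta_n$. For (3), put $h=\ell_0\eta$. Then $(256h)^{3/2}\le\kappa^2h<1$. Since $\theta_{n+1}\ge\frac32\theta_n$, we get $\Phi_{n+1}(256)\le\Phi_n(\kappa^2)$. □

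**Remark 2.8.** (1) Let $\{t_n\}$ and $\{v_n\}$ be the majorizing sequences (2.4) and (2.57) of [1], under the hypotheses of [1, Lemma 2.1]. Dropping their denominators shows that

$$t_{n+1}-t_n\ge\ell^{-1}(\ell c)^{\theta_{n-1}}(\ell\eta)^{\theta_n},\qquad v_{n+1}-v_n\ge\ell^{-1}(\ell_0c)^{\theta_{n-1}}(\ell\eta)^{\theta_n}.$$

The ratio $\ell_0/\ell$ enters these expressions with the exponents $0$ and $\theta_{n-1}$. By Corollary 2.7(2), the best possible exponent is $\theta_n$. Thus, up to the absolute constant in $\Phi_n$, one may replace $\ell$ by $\ell_0$ in the factor $\ell\eta$, and no admissible method gains a higher power of $\ell_0/\ell$.

(2) The problems of Theorem 2.6 satisfy the secant equation (2.10) and the stronger Lipschitz condition [1, (2.52)]. Adding either hypothesis leaves the lower bound intact.

## 3. Examples

The first example applies Theorem 2.6 to exact derivatives. The other two show where the theorem stops.

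**Example 3.1 (Exact derivatives).** Consider a deterministic method in which each step is one evaluation. It evaluates either $F$, or a full derivative $F^{(j)}$ at a point where $F,\dots,F^{(j-1)}$ are already known. By $(\mathcal I_3)$, such a method is admissible. Its guaranteed R-order per evaluation on entire systems of two equations is therefore at most $p$, whatever memory it uses.

For one equation, the methods of Kung and Traub [7] have order $2^{k-1}$ with $k$ evaluations. Their order per evaluation exceeds $p$ once $k\ge4$.

**Example 3.2 (Smoother approximations).** Assume (1.3), $\mathcal D=\mathcal X$ and $\ell_0c\le1/40$. Consider a problem in $\mathcal C$ for which the derivative of $\delta F$ is locally Hölder continuous with exponent $\alpha\in(0,1]$. Following Potra [10], put $B_0=\mathcal A$ and

$$B_n=\delta F(x_n,x_{n-1})+\delta F(x_{n-2},x_n)-\delta F(x_{n-2},x_{n-1})\quad(n\ge1).$$

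Take $y_{n+1}=x_{n+1}=x_n-B_n^{-1}F(x_n)$, but use $\mathcal A$ in place of $B_n$ whenever $\|I-\mathcal A^{-1}B_n\|>1/4$. This method is admissible.

Let $x^\star$ be the solution from Theorem 2.5, and put $e_n=\|x_n-x^\star\|$. On $\overline U(x^\star,2\eta)$,

$$\|I-\mathcal A^{-1}F'\|\le\ell_0(c+8\eta)\le\tfrac9{40}.$$

Hence $e_{n+1}\le\frac23e_n$. Moreover,

$$F'(x_n)-B_n=[\delta F(x_n,x_n)-\delta F(x_n,x_{n-1})]-[\delta F(x_{n-2},x_n)-\delta F(x_{n-2},x_{n-1})].$$

Integrating the derivative in the second variable shows that this is $O(e_{n-1}e_{n-2}^\alpha)$. Thus $B_n$ is used for all large $n$, and

$$e_{n+1}=O\big(e_n^2+e_ne_{n-1}e_{n-2}^\alpha\big).$$

The R-order is at least the positive root of $t^3=t^2+t+\alpha$, which exceeds $p$. So $C^1$ in Theorem 2.6 cannot be replaced by $C^{1,\alpha}$ for any $\alpha>0$. In particular, the theorem does not extend to the prescribed choice $\delta F(x,y)=\int_0^1F'(y+t(x-y))\,dt$.

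**Example 3.3 (Scalar equations).** If $\mathcal X=\mathbb R$, then (2.10) forces $\delta F$ to be the ordinary divided difference. It is smooth when $F$ is entire, so Example 3.2 gives the order $1.839\ldots$. Theorem 2.6 therefore fails in dimension one.

## 4. Conclusions

Under (1.3) and $\ell_0\eta\le1/32$, and in every dimension from two on, the recurrence (1.4) describes the worst-case error of both the (**SM**) and the best admissible method, up to the absolute constant $a$. This holds for every ratio $\ell/\ell_0\ge1$. The error bounds of [1] can be improved in their dependence on $\ell_0$, but their order cannot be raised, even for entire operators and unlimited memory. We have not optimized $\kappa$, and our proof does not cover randomized methods.
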